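# Data Shapley Loses to Random Selection on Clean Data: A Sharp Rate and a Bias Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Keeping the points with the highest Data Shapley values sometimes improves a model and sometimes harms it. Existing explanations rely on specially constructed utility functions or on sufficient conditions for success. We determine when this rule beats random selection for smooth empirical risk minimization in fixed dimension. If the training pool is unbiased for the target task, Data Shapley fails on *every* regular problem. At all but a vanishing fraction of budgets, its subset is worse than each of polynomially many random subsets, even on the validation set that defines the values. Its excess risk is at least of order $(\log n)^2/n$, against $1/n$ for random selection, and this rate is sharp. Data Banzhaf and leave-one-out selection are inconsistent. If the pool is biased, these methods beat random selection until the discarded fraction reaches the order of the bias, and lose beyond it. We also determine when the diagnostic of Wang et al. (2024) detects this dichotomy, and show that recomputing the values restores consistency.

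## 1 Introduction

**Data values and data selection.** Data Shapley scores a training point by its average marginal contribution to model performance (Ghorbani & Zou, 2019; Jia et al., 2019). Beta Shapley (Kwon & Zou, 2022), Data Banzhaf (Wang & Jia, 2023) and leave-one-out average the same contributions with other weights. These *semivalues* are routinely used for selection: given a budget $k$, one trains on the $k$ highest-valued points.

**Motivation.** Wang et al. (2024) observed that this rule does well on corrupted data and can fall below random selection on clean data. They proved that Shapley values cannot compare subsets when the utility function is arbitrary, and that they select optimally when it is *monotonically transformed modular* (MTM). Later guarantees assume small curvature (Chi et al., 2025) or consistent signs of marginal contributions (Tian et al., 2026).

These results leave the main question open. As Tian et al. point out, an impossibility theorem for arbitrary utilities need not apply to those produced by learning. Such utilities need not satisfy the sufficient conditions either. Given a learner and a data distribution, does Data Shapley beat random selection?

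We answer this question asymptotically for regular parametric learning.

**On clean data, failure is universal.** We attach to each semivalue a number $\Lambda_n$, its *gain*, which has order $\log n$ for Data Shapley and order $n$ for Data Banzhaf. With $n$ training points and $m$ validation points, the selected subset has excess risk at least of order
$$\min\{1,\ \Lambda_n^2(1/n+1/m)\}.$$
This holds on every regular unbiased problem, and the rate is attained (Section 3). Nothing is assumed about the distribution of the values.

**Bias is necessary and sufficient for success.** Selection by value beats random selection on a positive fraction of budgets exactly when the pool is biased. The fraction of data that can usefully be discarded is proportional to the bias, up to constants (Section 4).

**The MTM diagnostic has an exact range of validity.** The fitting residual proposed by Wang et al. separates the two cases when $n=O(m)$. When $m=o(n)$, it wrongly predicts success on every regular unbiased problem (Section 5).

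**Recomputation turns a large gain into an advantage.** If the values are recomputed after each deletion, then under further nondegeneracy conditions the bound becomes an upper bound of order $\Lambda_n^{-2}+1/m$ for the standard semivalues (Section 6).

Appendix A discusses related work, and Appendix B contains all proofs.

## 2 Background

**Set-up.** The pool $Z_1,\dots,Z_n$ is i.i.d. from $P$ and is indexed by $N=\{1,\dots,n\}$. Let $\Theta\subset\mathbb R^d$ be compact and convex. For $S\subseteq N$, the learner returns
$$\hat\theta_S\in\arg\min_{\theta\in\Theta}L_S(\theta),\qquad L_S(\theta)=\frac1{|S|}\sum_{i\in S}\ell(\theta,Z_i).$$
The minimizer is chosen by any measurable rule that ignores the order of the sample, and $\hat\theta_\varnothing$ is a fixed point of $\Theta$.

**Utility functions.** An independent validation set $V_1,\dots,V_m$ is i.i.d. from $Q$. For an evaluation loss $r$, let
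$$R_m(\theta)=\frac1m\sum_{j=1}^m r(\theta,V_j),\qquad R(\theta)=\mathbb E\,r(\theta,V).$$
The utility and the excess risk of $S$ are
$$v(S)=-R_m(\hat\theta_S),\qquad \mathcal E(S)=R(\hat\theta_S)-\min_\Theta R.$$
We let $n\to\infty$ and $m=m(n)\to\infty$ at any rate. We also allow $m=\infty$, meaning $R_m=R$.

**Notations & assumptions.** We write $X_n=\Omega_P(Y_n)$ if $Y_n/X_n$ is bounded in probability. "With high probability" means with probability tending to one. The following conditions hold throughout.

**Assumption 1 (Regular problem).**

- (a) The losses $\ell$ and $r$ are $C^3$ in $\theta$. They and their first three derivatives are bounded by $B$ on $\Theta$.
- (b) $L=\mathbb E\,\ell(\cdot,Z)$ has a unique minimizer $\theta_0$. It is interior, and $H=\nabla^2L(\theta_0)\succ0$.
- (c) $R$ has an interior minimizer $\theta_*$. For some $\mu>0$, we have $R(\theta)-R(\theta_*)\ge\mu|\theta-\theta_*|^2$ and $|\nabla R(\theta)|\ge\mu|\theta-\theta_*|$ on $\Theta$.
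- (d) The influence function $g(z)=-H^{-1}\nabla\ell(\theta_0,z)$ is nonzero $P$-almost surely. The matrices $\Sigma=\operatorname{Cov}g(Z)$ and $\Sigma'=\operatorname{Cov}\nabla r(\theta_0,V)$ are nonsingular.

Logistic regression and least squares on bounded, nondegenerate, noisy data are examples. The loss need not be convex, and the model may be misspecified. We write $g_i=g(Z_i)$ and $\bar g_S=|S|^{-1}\sum_{i\in S}g_i$, with $\bar g_\varnothing=0$.

The **bias** of the pool is $\beta=|\theta_0-\theta_*|$. Clean data, where $P=Q$ and $\ell=r$, have $\beta=0$.

**Definition 2 (Semivalue and gain).** Given weights $w_1,\dots,w_n\ge0$ that sum to one, the semivalue (Dubey et al., 1981) of point $i$ is
$$\phi_i=\sum_{k=1}^n w_k\binom{n-1}{k-1}^{-1}\sum_{T\subseteq N\setminus i,\ |T|=k-1}\big[v(T\cup i)-v(T)\big].$$
We define its *gain* as
$$\Lambda_n=\frac{a_n}{b_n},\qquad a_n=\sum_k\frac{w_k}{k},\qquad b_n=\sum_k\frac{w_k}{k^2}.$$

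Always $1\le\Lambda_n\le n$. **We assume throughout that $\Lambda_n\to\infty$.** This covers Data Shapley, for which $w_k=1/n$, and the other methods in Table 1.

**Data selection via data values.** Let $\widehat S_k$ consist of the $k$ points with the largest $\phi_i$, with ties broken arbitrarily. Let $T_k$ be a uniformly random subset of size $k$. To describe the whole selection curve, we draw the budget $K$ uniformly from $\{1,\dots,n\}$, independently of everything else.

## 3 Why Does Data Shapley Fail on Clean Data?

### 3.1 A Lower Bound for Every Regular Problem

**Theorem 3 (Main theorem).** *On every regular problem with $\beta=0$,*
$$\mathcal E(\widehat S_K)=\Omega_P\Big(\min\Big\{1,\ \Lambda_n^2\Big(\frac1n+\frac1m\Big)\Big\}\Big),\qquad\text{whereas}\qquad \mathcal E(T_K)=O_P\Big(\frac1n\Big).$$
*With high probability, both $\mathcal E(\widehat S_K)>\mathcal E(T_K)$ and $v(\widehat S_K)<v(T_K)$.*

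The failure is not explained by overfitting the validation set. It occurs on that set itself, and also when $m=\infty$.

**Corollary 4.** *Suppose $\beta=0$ and $\Lambda_n/\sqrt{\log n}\to\infty$, as for Data Shapley. Fix $t>0$ and draw $\lceil n^t\rceil$ random subsets of each size. The fraction of budgets $k$ at which $\widehat S_k$ is worse than all the drawn subsets of size $k$, in both $\mathcal E$ and $v$, tends to one in probability.*

**Theorem 5 (Sharpness).** *Let $P=Q$ be uniform on $[-1,1]$, let $\Theta=[-2,2]$, and let $\ell=r=(\theta-z)^2$. For every semivalue with $\Lambda_n\to\infty$, the lower bound of Theorem 3 also holds with $O_P$ in place of $\Omega_P$.*

Theorem 3 therefore gives the exact *best-case* rate of each method.

| Method | Gain $\Lambda_n$ | Best possible excess risk |
|---|---|---|
| Data Shapley | $\sim(6/\pi^2)\ln n$ | $(\log n)^2/n$ |
| Beta$(\alpha,1)$ Shapley, fixed $\alpha\ge1$ | $\asymp\log n$ | $(\log n)^2/n$ |
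| Data Banzhaf | $\sim n/2$ | constant |
| Leave-one-out | $n$ | constant |

*Table 1. Rates on unbiased pools when $n=O(m)$. Random selection achieves $O_P(1/n)$.*

**Remark 1 (The qualifications are needed).** Some budgets must be excluded, since $\widehat S_n=T_n$. Some condition on the gain is also necessary. In the example of Theorem 5, take $w_1=1$ and $m=\infty$. The rule then keeps the $k\approx pn$ points closest to zero. Its expected excess risk is asymptotic to $p^2/(3k)$, against $1/(3k)$ for random selection.

### 3.2 Analysis

**Underlying reasoning of Theorem 3.** When $\beta=0$, the population influence of each point on the risk vanishes. The ranking is decided at the next order. Write
$$h=\sqrt{1/n+1/m},\qquad J=\nabla^2R(\theta_0),\qquad u_m=\nabla R_m(\theta_0).$$

**Lemma 6.** *If $\beta=0$, there are deterministic functions $s_n$ with $|s_n|\le Cb_n$ such that*
$$\phi_i=s_n(Z_i)-a_n\langle J\bar g_N+u_m,\ g_i\rangle+e_i,\qquad \mathbb E[e_i^2\mid Z_i]\le Ca_nb_nh^2.$$

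The first term is an intrinsic score of the point. The second rewards points that push against the sampling error $J\bar g_N+u_m$, which has size $h$. Relative to the intrinsic score, this error is amplified by $\Lambda_n$. The selected points all push in the same direction, so they move the model too far.

The difficulty is that almost nothing is known about $s_n$. For Data Shapley it depends on how the learner behaves on very small samples. Its distribution may have atoms or gaps, and it changes with $n$. The next result needs only a bound on its size.

**Theorem 7 (Anti-concentration of top-$k$ sums).** *Let $Z_1,\dots,Z_n$ be i.i.d. from $P$, and let $x(z)\in\mathbb R^d$ be bounded and almost surely nonzero. Let $\rho_n\in(0,1]$ satisfy $\sqrt n\rho_n\to\infty$. Consider scores*
$$y_i=\sigma_n(Z_i)-\langle W_n,x(Z_i)\rangle+e_i,$$
*where $\sigma_n$ is deterministic with $\sup|\sigma_n|=O(1/\rho_n)$, $W_n$ converges in law to $\mathcal N(0,I_d)$, and $\mathbb E[e_i^2\mid Z_i]\le\eta_n^2$ for constants $\eta_n\to0$. The variables $W_n$ and $e_i$ may depend on the sample arbitrarily. Then the set $\widehat S_K$ of the $K$ highest scores satisfies*
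$$\Big|\frac1n\sum_{i\in\widehat S_K}x(Z_i)\Big|=\Omega_P(\rho_n).$$

Together, these results show that the selected gradients do not cancel at $\theta_0$. Hence $\hat\theta_{\widehat S_K}$ cannot be close to $\theta_0$.

## 4 When Does Data Shapley Beat Random Selection?

A biased pool has a systematic error to correct, and the values point in the right direction. The length of the correction, however, is set by the budget.

**Theorem 8 (Bias threshold).** *There are constants $c,C>0$, depending only on $(P,\ell,\Theta,B,\mu)$, with the following property. Let $\beta>0$, fix $\varepsilon\in(0,1)$, and put $k=\lceil(1-\varepsilon)n\rceil$. With high probability:*

1. *If $\varepsilon\le c\beta$, then*
$$\mathcal E(\widehat S_k)\le\mathcal E(T_k)-c\beta\varepsilon\qquad\text{and}\qquad \mathcal E(\widehat S_k)\le\min_{|S|=k}\mathcal E(S)+C\varepsilon^2.$$
2. *If $\varepsilon\ge C\beta$, then $\mathcal E(\widehat S_k)\ge\mathcal E(T_k)+c\varepsilon^2$.*

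*The same statements hold with $-v$ in place of $\mathcal E$.*

Below the threshold, selection by value obtains a $1-O(\varepsilon/\beta)$ share of the largest possible improvement over random selection.

## 5 Does the MTM Residual Predict Success?

An MTM function has the form $\tilde v(S)=f(\alpha_0+\sum_{i\in S}\alpha_i)$ with $f:\mathbb R\to\mathbb R$ nondecreasing. Wang et al. (2024) proposed to predict the success of Data Shapley from the residual
$$\bar{\mathcal R}=\inf_{\tilde v\ \mathrm{MTM}}\frac{\mathbb E_S(v(S)-\tilde v(S))^2}{\operatorname{Var}_S v(S)},$$
where $S$ is uniform over all subsets of $N$.

**Theorem 9 (Characterization).** *For a regular problem, the following are equivalent:*

1. *The pool is biased: $\beta>0$.*
2. *Selection by value wins on a positive fraction of budgets: $\liminf_n\mathbb P\big(v(\widehat S_K)>v(T_K)\big)>0$.*

*If $n=O(m)$, both are equivalent to:*

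3. *$\bar{\mathcal R}\to0$ in probability.*

*If $m=o(n)$, statement 3 holds whether or not the pool is biased.*

**Remark 2.** When $n=O(m)$, a vanishing residual certifies that *some* budgets benefit. It does not certify a given budget. By Theorem 8, a slightly biased pool has vanishing residual, yet Data Shapley loses at most budgets.

## 6 Can Recomputing the Values Repair Selection?

*Recomputed selection* repeatedly deletes the lowest-valued point, each time computing the values within the remaining pool.

**Theorem 10.** *Suppose in addition that $\ell$ is convex in $\theta$, and that for each $u\ne0$, almost surely,*
$$\langle u,\nabla\ell(\theta_0,Z)\rangle\ne0\qquad\text{and}\qquad u^\top\nabla^2\ell(\theta_0,Z)u>0.$$
*Fix $p\in(0,1)$ and let $\Lambda_*=\min_{pn\le s\le n}\Lambda_s$. There is a constant $C_p$, depending only on $(p,P,\ell,\Theta,B,\mu)$, such that whenever $C_p\beta<\varepsilon\le1-p$, the set $S$ left after $\lfloor\varepsilon n\rfloor$ deletions satisfies*
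$$\mathcal E(S)=O_P(\Lambda_*^{-2}+1/m).$$

For example, Data Banzhaf has constant excess risk on clean data when it is computed once. When it is recomputed, its excess risk is $O_P(n^{-2}+m^{-1})$.

## 7 Conclusion & Limitations

For regular parametric learning, top-$k$ Data Shapley selection corrects bias. It helps when the amount of pruning is small relative to the bias, and it loses to random selection when there is no bias.

**Limitations.** The results concern exact values and a fixed problem as $n\to\infty$. For Data Shapley the limits may be approached slowly, since the gain is logarithmic, and we report no experiments. Assumption 1 excludes overparameterized models and the 0–1 validation accuracy used in the experiments of Wang et al. Theorem 9 characterizes improvement over random selection, which is weaker than the exact optimality they also asked about.

**Future work.** It remains to find the corresponding threshold when the dimension grows with $n$, and to treat semivalues of bounded gain.

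## A Extended Related Works

### A.1 Limits of Data Selection

The closest statistical result is due to Ayed & Hayou (2023). They show that pruning by a fixed score distorts the training distribution and can be inconsistent, particularly under heavy compression. Semivalues depend on the entire sample, and Theorem 3 applies even when their limiting score selects consistently.

Brajovic et al. (2026) analyze failures of semivalues in a cluster model. Kolossov et al. (2023) study selection guided by a surrogate model. Inane et al. (2026) prove a worst-case lower bound against all selectors on a constructed family of distributions. Our bound concerns the standard selectors and holds on each regular unbiased instance.

### A.2 Asymptotics of Data Values and Borrowed Ideas

Population-averaged Shapley values were introduced by Ghorbani et al. (2020), who also treat mean estimation. Covert et al. (2024) expand marginal contributions of M-estimators, and Lemma 12 is an expansion of that kind. The connection with U-statistics appears in Kwon & Zou (2022) and Wu et al. (2024).

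Tamine et al. (2026) identify the first-order term of the Shapley value for smooth utilities. That term vanishes in the setting of Theorem 3. Liu et al. (2026) obtain population limits of the values when coalition losses are normalized by $n$ rather than $|S|$.

Theorem 8 uses the familiar linearization of data removal (Broderick et al., 2020). Theorem 10 adapts the feedback idea behind herding and greedy influence methods (Welling, 2009; Raj et al., 2020; Hu et al., 2024). Step 2 of the proof of Theorem 7 is modeled on the monotone averaging argument of Wegner (1981).

## B Deferred Proofs

Constants $c,C$ may change from line to line and do not depend on $n$ or $m$. We drop the subscript $n$ from $a_n,b_n,\Lambda_n$.

### B.1 Preliminaries

Call a nonempty sample $S$ *stable* if $|L_S-L|\le\tau$ and $\|\nabla^2L_S-\nabla^2L\|\le\tau$ on $\Theta$. To choose $\tau$, fix a closed ball about $\theta_0$, interior to $\Theta$, on which $L$ is strongly convex. By Assumption 1(b), we can take $\tau$ so small that for every stable $S$, the function $L_S$ is strongly convex on this ball with half the modulus, and $\hat\theta_S$ lies in its interior. Put
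$$\zeta_S=|\bar g_S|+\|\nabla^2L_S(\theta_0)-H\|.$$

**Lemma 11.**

- *(a) Every nonempty $S$ satisfies $|\bar g_S|\le C|\hat\theta_S-\theta_0|$.*
- *(b) Every stable $S$ satisfies $|\hat\theta_S-\theta_0|\le C|\bar g_S|$ and $\hat\theta_S-\theta_0=\bar g_S+O(\zeta_S^2)$.*
- *(c) Let $T$ be an i.i.d. sample of size $k-1\ge1$. Then $\mathbb E\zeta_T^4\le Ck^{-2}$. With probability at least $1-Ce^{-ck}$, both $T$ and $T\cup z$ are stable for every $z$.*

*Proof.* Note that $\nabla L_S(\theta_0)=-H\bar g_S$. If $\hat\theta_S$ is interior, then $\nabla L_S(\hat\theta_S)=0$, and (a) follows because the gradient is Lipschitz. Otherwise $|\hat\theta_S-\theta_0|\ge c$, and (a) follows because $g$ is bounded.

The first claim of (b) follows from strong convexity. With $\Delta=\hat\theta_S-\theta_0$, the second follows from
$$0=\nabla L_S(\hat\theta_S)=-H\bar g_S+H\Delta+O(\zeta_S|\Delta|+|\Delta|^2).$$

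For (c), apply Hoeffding's inequality to $g$, and to $\ell$ and $\nabla^2\ell$ on a fixed fine net of $\Theta$ containing $\theta_0$. The latter two functions are Lipschitz in $\theta$. Adding $z$ changes each average by $O(1/k)$. ∎

Let $\|f\|$ be the $C^3$ norm of $f$ on $\Theta$, and let $D^f(z,T)=f(\hat\theta_T)-f(\hat\theta_{T\cup z})$.

**Lemma 12.** *For an i.i.d. sample $T$ of size $k-1\ge0$, uniformly in $z$,*
$$\big\|D^f(z,T)+k^{-1}\langle\nabla f(\theta_0),g(z)\rangle\big\|_{L^2}\le C\|f\|k^{-3/2}.\tag{1}$$
*If $\nabla f(\theta_0)=0$, then also*
$$\big\|D^f(z,T)+k^{-1}\langle\nabla^2f(\theta_0)\bar g_T,g(z)\rangle\big\|_{L^2}\le C\|f\|k^{-2}.\tag{2}$$

*Proof.* Take $\|f\|=1$. All terms are bounded, so by Lemma 11(c) we may assume that $k\ge2$ and that $T$ and $T\cup z$ are stable. Put $\zeta=\zeta_T+k^{-1/2}$ and $\delta=\hat\theta_{T\cup z}-\hat\theta_T$.

Since $\nabla L_{T\cup z}(\hat\theta_T)=k^{-1}\nabla\ell(\hat\theta_T,z)$, strong convexity gives $|\delta|\le C/k$. The average Hessian of $L_{T\cup z}$ between the two minimizers is $H+O(\zeta)$ and has bounded inverse. Therefore
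$$\delta=k^{-1}\big(g(z)+O(\zeta)\big),\qquad D^f=-\langle\nabla f(\hat\theta_T),\delta\rangle+O(k^{-2}).$$
In general $\nabla f(\hat\theta_T)=\nabla f(\theta_0)+O(\zeta)$, so the error in (1) is $O(\zeta/k)$. If $\nabla f(\theta_0)=0$, then $\nabla f(\hat\theta_T)=\nabla^2f(\theta_0)\bar g_T+O(\zeta^2)$, so the error in (2) is $O(\zeta^2/k)$. Now use $\mathbb E\zeta^4\le Ck^{-2}$. ∎

Let $\phi_i[f]$ be the semivalue of the game $S\mapsto-f(\hat\theta_S)$, so that $\phi_i=\phi_i[R_m]$. By Cauchy–Schwarz, $\sum_kw_kk^{-3/2}\le\sqrt{ab}$. Thus (1) and Minkowski's inequality give
$$\mathbb E\big[(\phi_i[f]+a\langle\nabla f(\theta_0),g_i\rangle)^2\,\big|\,Z_i\big]\le Cab\|f\|^2.\tag{3}$$

### B.2 Proof of Lemma 6

By linearity, $\phi_i=\phi_i[R]+\phi_i[R_m-R]$.

*The first term.* Since $\nabla R(\theta_0)=0$, inequality (2) applies to
$$\chi_k(z,T)=D^R(z,T)+k^{-1}\langle J\bar g_T,g(z)\rangle.$$
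Set $s_n(z)=\sum_kw_k\,\mathbb E\chi_k(z,T)$. Then $|s_n|\le Cb$.

A U-statistic of order $j$ in $n'$ i.i.d. variables has variance at most $j/n'$ times the variance of its kernel (Hoeffding, 1948). Given $Z_i$, the average of $\chi_k(Z_i,T)$ over the $(k-1)$-subsets of $N\setminus i$ therefore has variance at most $Ck^{-3}/n$. The weighted sum of these averages differs from $s_n(Z_i)$ by at most $C\sqrt{ab/n}$ in conditional $L^2$.

For $k\ge2$, the average of $\bar g_T$ over the same subsets is $\bar g_{N\setminus i}=\bar g_N+O(1/n)$. For $k=1$, replacing $\bar g_\varnothing$ by $\bar g_N$ costs $O(w_1/\sqrt n)$ in conditional $L^2$. Both errors are admissible, because $a/n\le\sqrt{ab/n}$ and $w_1\le\sqrt{ab}$. Hence
$$\phi_i[R]=s_n(Z_i)-a\langle J\bar g_N,g_i\rangle$$
up to an error of conditional $L^2$ norm at most $C\sqrt{ab/n}$.

*The second term.* Put $f_j=r(\cdot,V_j)-R$. Given the pool, the variables $\phi_i[f_j]+a\langle\nabla f_j(\theta_0),g_i\rangle$ are i.i.d. and centered. Their average is $\phi_i[R_m-R]+a\langle u_m,g_i\rangle$. By (3), its second moment given $Z_i$ is at most $Cab/m$. Adding the two terms proves the lemma. ∎

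### B.3 Proof of Theorem 7

We use two standard facts.

- **Distributional transform** (Rüschendorf, 2009). Let $\nu$ be a finite measure and $T$ a real measurable function. The map $(z,u)\mapsto\nu(T>T(z))+u\,\nu(T=T(z))$ sends $\nu\otimes\mathrm{Unif}[0,1]$ to Lebesgue measure on the interval from $0$ to the total mass of $\nu$.
- **VC bound** (van der Vaart & Wellner, 1996, §§2.6, 2.14). Let $P_n$ be the empirical measure of $n$ i.i.d. points in $\mathbb R^{d+1}$ with law $P$, and let $\psi$ be bounded. Then $\mathbb E\sup_A|(P_n-P)(\psi\mathbf 1_A)|\le C_d\|\psi\|_\infty/\sqrt n$, where $A$ ranges over intersections of at most three open or closed halfspaces.

Write $\sigma=\sigma_n$, $\rho=\rho_n$ and $X=\sup|x|$. We apply the VC bound to the points $(\sigma(Z_i),x(Z_i))$.

**Construction.** By Strassen's (1965) coupling theorem, we may enlarge the probability space to carry, for each $n$, a vector $W\sim\mathcal N(0,I_d)$ with $W_n-W\to0$ in probability. Draw $Z_0\sim P$ and $U\sim\mathrm{Unif}[0,1]$, independently of each other and of everything else. Define
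$$F(z)=\sigma(z)-\langle W,x(z)\rangle,\qquad q=F(Z_0),$$
$$\omega(z)=\mathbf 1\{F(z)>q\}+U\mathbf 1\{F(z)=q\},\qquad p=\int\omega\,dP,\qquad M=\int\omega x\,dP.$$
By the distributional transform, $p$ is uniform conditionally on everything other than $(Z_0,U)$. We may therefore take $K=\lceil np\rceil$.

All errors will be compared with the local mass
$$\kappa(t)=\int\frac{P(dz)}{1+(\sigma(z)-t)^2},\qquad \kappa_0=\kappa(\sigma(Z_0)).$$
It satisfies
$$\int\kappa(t)\,dt=\pi,\qquad \kappa(t)\le2\big(1+(t-t')^2\big)\kappa(t').\tag{4}$$
The theorem follows by combining the next three steps.

**Step 1: $\kappa_0=\Omega_P(\rho)$.** Cover the range of $\sigma$ by at most $C/\rho$ disjoint unit intervals. Under the law of $\sigma(Z)$, the intervals of mass less than $\epsilon\rho$ have total mass at most $C\epsilon$. If $\sigma(Z_0)$ lies in any other interval, then $\kappa_0\ge\epsilon\rho/2$.

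**Step 2: $|M|=\Omega_P(\kappa_0)$.** Fix a coordinate $j$ and condition on the other coordinates of $W$. Write $t=W_j$, $\xi=x_j$ and $\xi_0=\xi(Z_0)$. Then $F=F_0-t\xi$ for a fixed function $F_0$. On $\{\xi\ne0\}$ define
$$d\nu=|\xi|\,dP,\qquad T_q=(F_0-q)/\xi.$$

Suppose $\xi_0\ne0$, so that $t=T_q(Z_0)$. The definition of $\omega$ gives
$$\xi\omega=\begin{cases}|\xi|\big(\mathbf 1\{T_q>t\}+U\mathbf 1\{T_q=t\}\big),&\xi>0,\\[2pt] |\xi|\big(\mathbf 1\{T_q>t\}+(1-U)\mathbf 1\{T_q=t\}-1\big),&\xi<0.\end{cases}$$
Two lines with different slopes meet only once. By Fubini's theorem, for each $Z_0$ and almost every $t$, we have $P(F=q,\ \xi\ne\xi_0)=0$. Consequently
$$M_j=\nu\big(T_q>T_q(Z_0)\big)+U'\,\nu\big(T_q=T_q(Z_0)\big)-\nu(\xi<0)=:G_q(Z_0,U'),$$
where $U'=U$ if $\xi_0>0$ and $U'=1-U$ otherwise.

For each fixed $q$, the map $G_q$ sends $\nu\otimes\mathrm{Unif}[0,1]$ to Lebesgue measure on an interval. Change variables from $t$ to $q=F_0(Z_0)-t\xi_0$. This gives
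$$\mathbb E_{Z_0,U}\Big[\xi_0^2\int\mathbf 1\{|M_j|\le\epsilon\kappa(q)\}\,dt\Big]=\int dq\int\nu(dz)\int_0^1du\ \mathbf 1\{|G_q(z,u)|\le\epsilon\kappa(q)\}.$$
The right side is at most $\int2\epsilon\kappa(q)\,dq=2\pi\epsilon$. The density of $W_j$ is at most $(2\pi)^{-1/2}$. A union bound over $j$ now shows that, for every $\alpha>0$,
$$\mathbb P\big(|M|\le\epsilon\kappa(q)\big)\le P\big(\max_j|x_j|<\alpha\big)+\sqrt{2\pi}\,d\,\epsilon/\alpha^2.$$
This bound does not depend on $n$. Since $x\ne0$ almost surely, it yields $|M|=\Omega_P(\kappa(q))$. Finally, (4) gives $\kappa_0\le2(1+X^2|W|^2)\kappa(q)$.

**Step 3: $n^{-1}\sum_{i\in\widehat S_K}x(Z_i)=M+o_P(\kappa_0)$.** Fix a coordinate $\xi=x_j$. A subscript $i$ on $\xi,F,\omega,\sigma$ denotes evaluation at $Z_i$. The VC bound is uniform in $W$ and $q$, so
$$D:=K-\sum_i\omega_i=O_P(\sqrt n),\qquad \sum_i\omega_i\xi_i=nM_j+O_P(\sqrt n).\tag{5}$$

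Fix $\eta\in(0,1]$. Call $i$ *exceptional* if $|y_i-F_i|\ge\max\{\eta,|F_i-q|/2\}$, and *ordinary* otherwise. Let $I$ be the number of exceptional points. An ordinary point has $y_i>q+\eta$ if $F_i>q+2\eta$, and has $y_i<q+\eta$ if $F_i\le q$.

Suppose $\widehat S_K$ omits an ordinary point with $F_i>q+2\eta$. Then every selected score exceeds $q+\eta$, so every selected ordinary point has $\omega=1$. Hence $\sum_i(\mathbf 1_{\widehat S_K}(i)-\omega_i)_+\le I$, and therefore $\sum_i(\omega_i-\mathbf 1_{\widehat S_K}(i))_+\le I+|D|$. In all cases, then, at most $I+|D|$ ordinary points with $F_i>q+2\eta$ are omitted. Symmetrically, at most $I+|D|$ ordinary points with $F_i<q-2\eta$ are selected.

Now use the identity
$$\sum_{i\in\widehat S_K}\xi_i-\sum_i\omega_i\xi_i=\xi_0D+\sum_i\big(\mathbf 1_{\widehat S_K}(i)-\omega_i\big)(\xi_i-\xi_0).$$
It gives
$$\Big|\sum_{i\in\widehat S_K}\xi_i-\sum_i\omega_i\xi_i\Big|\le\sum_i|\xi_i-\xi_0|\mathbf 1\{|F_i-q|\le2\eta\}+6X(I+|D|).\tag{6}$$

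*The sum on the right of (6).* By the VC bound it equals $nY+O_P(\sqrt n)$, where
$$Y=\int|\xi-\xi_0|\,\mathbf 1\{|F-q|\le2\eta\}\,dP.$$
Fix $A>0$. When $|W|\le A$, the integrand vanishes unless $|\sigma(z)-\sigma_0|\le2AX+2$. Moreover, $F(z)-q$ is affine in $W_j$ with slope $\xi_0-\xi(z)$. Given $z$ and $Z_0$, it therefore lies in $[-2\eta,2\eta]$ with probability at most $2\eta/|\xi(z)-\xi_0|$. The denominator cancels the weight in $Y$, and so
$$\mathbb E\big[Y\mathbf 1\{|W|\le A\}\,\big|\,Z_0\big]\le2\eta\,P\big(|\sigma-\sigma_0|\le2AX+2\big)\le C_A\eta\kappa_0.\tag{7}$$

*The exceptional points.* Let $E$ be the event that $|W|\le A$ and $X|W_n-W|\le\eta/2$. On $E$, an exceptional point satisfies
$$|e_i|\ge\tfrac12\max\{\eta,|F_i-q|/2\},\qquad |\sigma_i-\sigma_0|\le|F_i-q|+2AX.$$
Hence $e_i^2\ge c_{A,\eta}\big(1+(\sigma_i-\sigma_0)^2\big)$. Since $Z_0$ is independent of $(Z_i,e_i)$, Markov's inequality given $(Z_i,Z_0)$ yields
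$$\mathbb E[I\mathbf 1_E\mid Z_0]\le C_{A,\eta}\,n\eta_n^2\kappa_0.\tag{8}$$

By Step 1, $n^{-1/2}=o_P(\kappa_0)$. Combining (5)–(8) with Markov's inequality gives, for every $\epsilon>0$,
$$\limsup_n\mathbb P\Big(\Big|\frac1n\sum_{i\in\widehat S_K}\xi_i-M_j\Big|>\epsilon\kappa_0\Big)\le\mathbb P(|W|>A)+\frac{2C_A\eta}{\epsilon}.$$
Let $\eta\to0$ and then $A\to\infty$. ∎

### B.4 Proofs of Theorem 3 and Corollary 4

Put $\rho=\min\{1,\Lambda h\}$. Then $\rho/h\to\infty$, and in particular $\sqrt n\rho\to\infty$.

An $\Omega_P$ bound holds if every subsequence has a further subsequence along which it holds. We may thus assume that $1/(nh^2)\to\lambda\in[0,1]$. Assumption 1(c) gives $J\succeq2\mu I$. By the central limit theorem,
$$h^{-1}(J\bar g_N+u_m)\Rightarrow\mathcal N(0,\Gamma),\qquad \Gamma=\lambda J\Sigma J+(1-\lambda)\Sigma'\succ0.$$
By Lemma 6, the scores $y_i=\phi_i/(ah)$ satisfy the hypotheses of Theorem 7 with
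$$x=\Gamma^{1/2}g,\qquad W_n=\frac{\Gamma^{-1/2}(J\bar g_N+u_m)}h,\qquad \sigma_n=\frac{s_n}{ah},\qquad \eta_n^2=\frac C\Lambda.$$
Indeed, $|\sigma_n|\le C/(\Lambda h)\le C/\rho$. As $K\le n$, we obtain $|\bar g_{\widehat S_K}|=\Omega_P(\rho)$. Lemma 11(a) and Assumption 1(c) give
$$|\hat\theta_{\widehat S_K}-\theta_0|=\Omega_P(\rho),\qquad \mathcal E(\widehat S_K)=\Omega_P(\rho^2).$$

Given $K$, the set $T_K$ is an i.i.d. sample, and $K=\Omega_P(n)$. By Lemma 11, $|\hat\theta_{T_K}-\theta_0|=O_P(n^{-1/2})$. Hence $\mathcal E(T_K)=O_P(1/n)$.

It remains to compare utilities. By the uniform law of large numbers, $\sup_\Theta\|\nabla^2R_m-\nabla^2R\|=o_P(1)$. Expand $R_m-R$ about $\theta_0$. With high probability, every $\theta=\theta_0+\Delta\in\Theta$ satisfies
$$\tfrac\mu2|\Delta|^2-|u_m||\Delta|\le R_m(\theta)-R_m(\theta_0)\le B|\Delta|^2+|u_m||\Delta|.\tag{9}$$
Here $|u_m|=O_P(h)=o_P(\rho)$. With high probability, then, $\widehat S_K$ is worse in both $R$ and $R_m$ than all subsets in any family whose parameters are uniformly within $o_P(\rho)$ of $\theta_0$. This proves Theorem 3.

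For Corollary 4, apply Lemma 11, Hoeffding's inequality and a union bound. They place the parameters of all $\lceil n^t\rceil$ random subsets of size $K$ within $O_P(\sqrt{\log n/n})=o_P(\rho)$ of $\theta_0$. The probability that $\widehat S_K$ is worse than all of them thus tends to one. This probability is the expectation of the fraction in the corollary. ∎

### B.5 Proof of Theorem 5

The excess risk is bounded, so we may assume $\Lambda\le\sqrt n$. Put $y_i=Z_i-\bar V$, with $\bar V=0$ if $m=\infty$. Up to an additive constant, $v(S)=-\bar y_S^2$ for nonempty $S$. Grouping terms in Definition 2 gives
$$\phi_i-\phi_j=\sum_{k=1}^{n-1}w_k'\,\mathbb E_T[v(T\cup i)-v(T\cup j)],\qquad w_k'=\frac{(n-k)w_k+kw_{k+1}}{n-1},$$
where $T$ is a uniform $(k-1)$-subset of $N\setminus\{i,j\}$. We have $\mathbb E_T\sum_{l\in T}y_l=(k-1)(n\bar y_N-y_i-y_j)/(n-2)$. Expanding the squares shows that, up to a term common to all points,
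$$\phi_i=-A_1y_i^2-2A_2\,\bar y_Ny_i,$$
where
$$A_1=\sum_k\frac{w_k'}{k^2}\Big(1-\frac{2(k-1)}{n-2}\Big)=b+O(a/n),\qquad A_2=\frac n{n-2}\sum_kw_k'\frac{k-1}{k^2}=O(a).$$
Since $a/n=o(b)$, we have $A_1\sim b>0$. Thus $\widehat S_K$ consists of the $K$ points nearest to
$$z_*=\bar V-(A_2/A_1)\bar y_N=O_P(\Lambda h).$$

The uniform law on $[-1,1]$, conditioned on an interval centered at $z_*$, has mean at most $|z_*|$ in absolute value. Empirical masses and first moments of intervals are uniformly within $O_P(n^{-1/2})$ of their population values, and $K/n=\Omega_P(1)$. Therefore $|\hat\theta_{\widehat S_K}|=O_P(\Lambda h)$. Finally, $\mathcal E(S)=\hat\theta_S^2$. ∎

### B.6 Proof of Theorem 8

Let $u=\nabla R(\theta_0)$, so that $|u|\ge\mu\beta$. Apply (3) with $f=R_m$, conditionally on the validation set. Since $u_m\to u$ in probability and $\Lambda\to\infty$,
$$\frac1n\sum_i\big|\phi_i/a+\langle u,g_i\rangle\big|=o_P(1).$$
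Consequently
$$\langle u,\bar g_{\widehat S_k}\rangle\le\min_{|S|=k}\langle u,\bar g_S\rangle+o_P(1).\tag{10}$$

To bound the minimum, put $p=k/n$ and $G=\sup|g|$. The weights
$$\omega_i=p-p(1-p)\frac{\langle u,g_i-\bar g_N\rangle}{2G|u|}$$
lie in $[0,1]$ and sum to $k$. They are therefore a convex combination of indicators of $k$-subsets. Moreover, $k^{-1}\sum_i\omega_i\langle u,g_i\rangle\to-\varepsilon\,u^\top\Sigma u/(2G|u|)$. With high probability,
$$\langle u,\bar g_{\widehat S_k}\rangle\le-c_1\varepsilon|u|,\tag{11}$$
where $c_1=\lambda_{\min}(\Sigma)/(4G)$. Also, $\mathcal E(T_k)$ converges in probability to $R(\theta_0)-R(\theta_*)\le B\beta^2$.

*Part 1.* The averages of a bounded function over $N$ and over any $k$-subset differ by $O(\varepsilon)$. Suppose $\varepsilon$ is below a small constant. Then with high probability every $k$-subset is stable and has $\zeta_S\le C\varepsilon$. Lemma 11(b) gives, uniformly over these subsets,
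$$R(\hat\theta_S)=R(\theta_0)+\langle u,\bar g_S\rangle+O(\varepsilon^2).$$
Now (10) proves near-optimality. By (11), the improvement over $T_k$ is at least $c_1\mu\beta\varepsilon-C\varepsilon^2$. Since $\beta\le\operatorname{diam}\Theta$, a sufficiently small $c$ in the condition $\varepsilon\le c\beta$ gives both claims.

*Part 2.* By (11) and Lemma 11(a), $|\hat\theta_{\widehat S_k}-\theta_0|\ge c_2\varepsilon$. If $\beta\le c_2\varepsilon/2$, then $\mathcal E(\widehat S_k)\ge\mu c_2^2\varepsilon^2/4$. This exceeds $B\beta^2+2c\varepsilon^2$ when $c$ is small and $\varepsilon/\beta$ is large.

The statements for $-v$ follow, after adjusting constants, from $\sup_\Theta|R_m-R|=o_P(1)$. ∎

### B.7 Proof of Theorem 9

Statement 2 implies statement 1 by Theorem 3. For the converse, write $K=\lceil(1-\varepsilon)n\rceil$ with $\varepsilon$ uniform on $(0,1)$. Then apply Theorem 8 and dominated convergence on $\{\varepsilon\le c\beta\}$.

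**An affine approximation.** Let $S$ be a uniform subset of $N$, and put
$$G_S=n^{-1/2}\Big(\sum_{i\in S}g_i-\sum_{i\notin S}g_i\Big).$$
Then $\bar g_N+n^{-1/2}G_S=(2|S|/n)\bar g_S$. By Lemma 11 and concentration of $|S|$,
$$\hat\theta_S-\theta_0=\bar g_N+n^{-1/2}G_S+O_{L^2}(1/n),\qquad \mathbb E|\hat\theta_S-\theta_0|^4=O(n^{-2}),\tag{12}$$
with expectations over both $S$ and the data. Taylor expansion gives
$$v(S)=-R_m(\theta_0)-\langle u_m,\bar g_N+n^{-1/2}G_S\rangle+e(S),\qquad \mathbb E_S\,e(S)^2=O_P(n^{-2}).\tag{13}$$
The affine part is MTM. Its variance over $S$ is $n^{-2}\sum_i\langle u_m,g_i\rangle^2$, which has order $|u_m|^2/n$ with high probability. Hence $\bar{\mathcal R}\to0$ whenever $n|u_m|^2\to\infty$ in probability. This holds if $\beta>0$. It also holds if $\beta=0$ and $m=o(n)$, because then $\sqrt m\,u_m\Rightarrow\mathcal N(0,\Sigma')$.

**The case $\beta=0$ and $n=O(m)$.** Now (13) gives $\operatorname{Var}_Sv=O_P(n^{-2})$. Fix $A$ and work on the event $\sqrt n(|u_m|+|\bar g_N|)\le A$. Its probability is close to one for large $A$, uniformly in $n$. Put
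$$Y(S)=n\big(R_m(\hat\theta_S)-R_m(\theta_0)\big),\qquad t_S=\sqrt n\,|\hat\theta_S-\theta_0|.$$
By (9), with high probability $\frac\mu2t_S^2-At_S\le Y(S)\le Bt_S^2+At_S$ for all $S$. By (12), $|t_S-|G_S||\le A+1$ for all but an $o_P(1)$ fraction of subsets.

Given the data, the law of $G_S$ converges almost surely to $\mathcal N(0,\Sigma)$. Also $G_{N\setminus S}=-G_S$. Consider the subsets with $|G_S|\le1$, and those with $|G_S|$ above a large constant. We obtain constants $y$ and $c_A>0$ such that, with high probability, each of the families
$$\{S:\ Y(S),Y(N\setminus S)\le y\},\qquad \{S:\ Y(S),Y(N\setminus S)\ge y+2\}$$
contains at least a $c_A$ fraction of all subsets.

Let $\tilde Y(S)=f(\alpha_0+\sum_{i\in S}\alpha_i)$ with $f$ monotone in either direction. The number $\tilde y=f(\alpha_0+\frac12\sum_{i\in N}\alpha_i)$ lies between $\tilde Y(S)$ and $\tilde Y(N\setminus S)$ for every $S$. If $\tilde y\ge y+1$, then $\tilde Y$ errs by at least $1$ on some member of each complementary pair in the first family. Otherwise it does so in the second family.

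Every MTM function therefore approximates $v$ with mean squared error at least $c_A/(2n^2)$. Thus $\bar{\mathcal R}=\Omega_P(1)$, and statement 3 fails. ∎

### B.8 Proof of Theorem 10

Constants may now depend on $p$. Since $C_p\beta<1$, taking $C_p$ large makes $\beta$ as small as we need.

**Uniform nondegeneracy.** Let $\psi(u,z)$ be either $u^\top\nabla^2\ell(\theta_0,z)u$ or $\langle u,\nabla\ell(\theta_0,z)\rangle^2$. Both are nonnegative and uniformly Lipschitz in $u$ on the unit sphere. For each unit $u$, choose $t_u>0$ with $P(\psi(u,Z)\le2t_u)<p/4$. Cover the sphere by finitely many neighborhoods on which $\psi$ differs from $\psi(u,\cdot)$ by at most $t_u$.

With high probability, for each of the centers $u$, at most $pn/2$ sample points have $\psi(u,Z_i)\le2t_u$. The average of $\psi(u',\cdot)$ is then at least a constant $c>0$, for every unit $u'$ and over every $S$ with $|S|\ge pn$. By Lipschitz continuity in $\theta$, both bounds persist with $c/2$ when $\theta_0$ is replaced by any point of a ball $\mathcal B\subset\operatorname{int}\Theta$ of radius $2\delta_0$ about $\theta_0$.

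Take $\delta_0$ small and $\beta\le\delta_0$. Since $\nabla^2R(\theta_*)\succeq2\mu I$, with high probability $R_m$ is $\mu$-strongly convex on $\mathcal B$ and has a critical point $\theta_m\in\mathcal B$ with $|\theta_m-\theta_*|=O_P(m^{-1/2})$. We work on these events. Whenever $\hat\theta_S\in\mathcal B$,
$$\Phi(S):=\big(R_m(\hat\theta_S)-R_m(\theta_m)\big)^{1/2}\asymp|\hat\theta_S-\theta_m|\asymp|\nabla R_m(\hat\theta_S)|.$$

**Values within the remaining pool.** Suppose $s=|S|\ge pn$ and $|\hat\theta_S-\theta_0|\le\delta_0$. Put
$$u=\nabla R_m(\hat\theta_S),\qquad g_i^S=-\nabla^2L_S(\hat\theta_S)^{-1}\nabla\ell(\hat\theta_S,Z_i).$$
Lemmas 11 and 12 apply with $P$ replaced by the empirical law of $S$, and $\theta_0$ replaced by $\hat\theta_S$. Their constants are uniform in $S$, because $L_S$ is convex on $\Theta$ and uniformly strongly convex on $\mathcal B$.

The lemmas remain valid when $T$ is a uniform $(k-1)$-subset of $S\setminus i$. Indeed, the law of $T$ enters only through Hoeffding's inequality, which also holds without replacement (Hoeffding, 1963). Deleting $i$ changes averages by only $O(1/s)=O(1/k)$.

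Apply (1) to the function $\langle u,\theta-\hat\theta_S\rangle$, whose norm is $O(|u|)$. Apply (2) to the rest of $R_m$, noting that $\mathbb E_T\bar g^S_T=O(1/k)$. The values computed within $S$ satisfy
$$\phi_i/a_s=-\langle u,g_i^S\rangle+O\big(\Lambda_s^{-1}+|u|\Lambda_s^{-1/2}\big).$$
Over $i\in S$, the numbers $\langle u,g_i^S\rangle$ have mean zero, variance at least $c|u|^2$, and absolute value at most $C|u|$. Their maximum is thus at least $c'|u|$. For large $n$, the deleted point $i$ satisfies
$$\langle u,g_i^S\rangle\ge c'|u|/2-C/\Lambda_*.$$

**Descent.** Lemma 11(b), applied to the empirical law of $S$, gives $\hat\theta_{S\setminus i}-\hat\theta_S=-g_i^S/s+O(n^{-2})$. Hence
$$\Phi(S\setminus i)^2=\Phi(S)^2-\langle u,g_i^S\rangle/s+O(n^{-2}).$$
Recall that $\Lambda_*\le n$. If $\Phi(S)\ge C_1/\Lambda_*$ for a large constant $C_1$, the deletion lowers $\Phi$ by at least $c/n$. Otherwise $\Phi(S\setminus i)\le C_2/\Lambda_*$. By induction, after $t$ deletions,
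$$\Phi\le\max\{\Phi(N)-ct/n,\ C_2/\Lambda_*\}.$$
Here $\Phi(N)\le C\beta+o_P(1)$. For small $\beta$ and large $n$, this bound keeps $|\hat\theta_S-\theta_0|\le\delta_0$, as the induction requires.

If $\varepsilon>C_p\beta$ with $C_p$ large, the first term in the maximum is negative at $t=\lfloor\varepsilon n\rfloor$ with high probability. Therefore $|\hat\theta_S-\theta_*|=O_P(\Lambda_*^{-1}+m^{-1/2})$. The bound $\mathcal E(S)\le B|\hat\theta_S-\theta_*|^2$ completes the proof. ∎
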